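# On the connectedness of dual solutions for augmented Lagrangians in ordered Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented Lagrangian of Khanh, Nuong and Théra has two dual variables, a penalty parameter and a shift in the constraint space $Z$. We ask when its exact dual solutions form a connected set for every nonconvex problem. For a pointed proximinal constraint cone $M$ and a fixed penalty parameter, this happens if and only if $B_Z-M=B_E-M$, where $B_E$ is the unit ball of an inner product on a subspace of $Z$. The dual then reduces to a concave program. Now let the penalty parameter be free, let $M$ be normal, and let $Z$ be reflexive or $M=\{0\}$. Then some equivalent norm has the connectedness property if and only if a continuously embedded Hilbert space majorizes $Z$. For equality constraints, the two theorems characterize Hilbert spaces, isometrically and isomorphically. The norm is not assumed to be smooth.

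**Keywords :** augmented Lagrangian, shifted penalty, stability of degree 2, connectedness, ordered Banach space, renorming.

**AMS subject classification :** 90C26, 90C29, 46B40, 46C15

## 1 Introduction

Let $Z\neq\{0\}$ be a real Banach space ordered by a closed convex cone $M$. Let $F$ and $G$ map a set $X$ into an ordered topological vector space $Y$ and into $Z$, respectively. The positively proper minima of $F$ under the constraint $G(x)\in -M$ are obtained from the scalar problems

$$\min\ \langle\lambda,F(x)\rangle\quad\text{subject to}\quad G(x)\in-M. \tag{$\mathcal P_\lambda$}$$

Below, "problem" means any such problem with a finite value $p_\lambda$. Khanh, Nuong and Théra [7] introduced the augmented Lagrangian

$$L(x,\lambda,\zeta,z)=\langle\lambda,F(x)\rangle+\tfrac12\zeta\,\mathrm{dist}(G(x)-z,-M)^2-\tfrac12\zeta\|z\|^2,\qquad(\zeta,z)\in\mathbb R_+\times Z.$$

The dual function $\theta(\zeta,z)=\inf_xL(x,\lambda,\zeta,z)$ never exceeds $p_\lambda$. Put

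$$S=\{(\zeta,z)\mid\theta(\zeta,z)=p_\lambda\},\qquad S_\zeta=\{z\mid(\zeta,z)\in S\}.$$

The condition $S\ne\emptyset$ is the global stability of degree 2 of [7]. When it holds, $S$ is the solution set of the dual.

A Lagrangian dual is normally a concave program, however nonconvex the primal problem may be. Here the shift $z$ enters nonlinearly, so one may ask whether concavity is lost or only hidden by the choice of variables. Connectedness gives a test which is invariant under homeomorphisms. Counting the empty set as connected, we study two properties of the norm and the cone:

**(C)** $S$ is connected for every problem;

**(C₁)** $S_1$ is connected for every problem.

Three lines of earlier work bear on this question.

- In Hilbert spaces the substitution $w=-\zeta z$ makes $\theta$ concave; see Rockafellar [13] and Wierzbicki and Kurcyusz [15]. Concavity is also built into the schemes with a linear multiplier term [3], [14]. Iusem and Gárciga Otero [6] treat convex cone-constrained problems in reflexive spaces.

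- For $M=\{0\}$, the set $S_1$ is a $c$-subdifferential for the cost $\frac12\|u-z\|^2$. Loeper [10] linked the connectedness of such sets to the Ma–Trudinger–Wang condition for smooth nondegenerate costs in finite dimensions; see [11] for $C^2$ costs. Léger, Todeschi and Vialard [9] showed, without smoothness, that the stronger condition of nonnegative cross-curvature for a squared geodesic distance implies nonnegative Alexandrov curvature. For a norm, this forces an inner product.

- Uniform smoothness and uniform convexity of power type 2 together imply isomorphism with a Hilbert space [5], [8]; see also [1], [2], [4].

We know of no earlier characterization of (C) or (C₁). Both can fail in the plane.

**Example :** Let $X=Z=\mathbb R^2$ with the $\ell_1$ norm, $M=\mathbb R^2_+$, $Y=\mathbb R$, $\lambda=1$, $G(x)=x$ and
$$F(x)=-\min\{x_1+x_2^+,\ x_1^++x_2\}.$$
Then $p_\lambda=0$. Since $F$ is unbounded below, $(\zeta,z)\in S$ requires $\zeta>0$. With $w=-\zeta z$, membership in $S$ means
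$$\tfrac1{2\zeta}\big(\|(w+\zeta x)^+\|_1^2-\|w\|_1^2\big)\ge-F(x)\quad\text{for all }x.$$
Taking $x=0$ gives $w\ge0$. Small vectors on the axes give $\|w\|_1=1$, and $x=(-r,-r)$ with small $r>0$ excludes $w_1w_2>0$. Conversely, the unit vectors $w=e_1,e_2$ satisfy the inequality. Thus $S$ consists of the two disjoint curves $\zeta\mapsto(\zeta,-e_i/\zeta)$.

In particular $z=0$ is never optimal here. The argument to the contrary in the Remark before Theorem 5 of [7] uses the invalid inequality $\|u-z\|^2\le\|u\|^2+\|z\|^2$. Our proofs do not depend on the results of [7].

The purpose of this note is to characterize (C₁) for pointed proximinal cones (Theorem 1). We also determine when a renorming gives (C), for normal cones in reflexive spaces and for equality constraints in any Banach space (Theorem 2). The answers depend on the order. For instance, the nonreflexive constraint space of the differential game in [7] has a concave reduced dual under a natural norm. On the other hand, no equivalent norm gives (C) for inequality constraints in $L_p[0,1]$, $1<p<\infty$, $p\ne2$.

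The method is to test connectedness on the minimum of two penalty functions, an idea taken from Loeper [10], and to read the outcome on the dual cone.

## 2 Augmented Lagrangian

From now on $M$ is pointed and, as in [7], proximinal. We write $u\le v$ for $v-u\in M$, $M^*$ for the dual cone, and $B_Z$ for the closed unit ball. Set

$$q(v):=\mathrm{dist}(v,-M)=\min\{\|w\|\mid w\ge v\}=\max\{g(v)\mid g\in M^*,\ \|g\|\le1\}.\tag1$$

As in [7], $v^{M^*}$ denotes any $w$ attaining the minimum in (1). For $g\in Z^*$ and $w\in Z$ put

$$k(g)=\tfrac12\|g\|^2,\qquad\delta_w(g)=\|g\|\|w\|-g(w),$$
$$D_w(g)=k(g)-g(w)+\tfrac12\|w\|^2=\tfrac12(\|g\|-\|w\|)^2+\delta_w(g).\tag2$$

The function $\delta_w$ is nonnegative and sublinear, and $D_w$ is nonnegative and convex.

We call $f\in M^*$ and $w\in Z$ *aligned* if $D_w(f)=0$, that is, if $f(w)=\|f\|^2=\|w\|^2$. In this case
$$D_w(f+d)=k(f+d)-k(f)-d(w),$$
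and $D_w$ is nondecreasing along the rays issuing from $f$. Let $N$ be the cone of those $f\in M^*$ which are aligned with some $w$.

By (1), $\frac12q(v)^2=\max_{g\in M^*}\{g(v)-k(g)\}$. Hence, for $\zeta>0$,
$$L(x,\lambda,\zeta,-w/\zeta)=\langle\lambda,F(x)\rangle+\varphi_{\zeta,w}(G(x)),$$
where
$$\varphi_{\zeta,w}(u):=\frac{q(w+\zeta u)^2-\|w\|^2}{2\zeta}=\max_{g\in M^*}\Big\{g(u)-\frac{D_w(g)}\zeta\Big\}.\tag3$$

**Lemma 1** *(i) $\varphi_{\zeta,w}(u)$ is convex and nondecreasing in $u$, and nondecreasing in $\zeta$. The Fenchel conjugate of $\varphi_{\zeta,w}$ equals $D_w/\zeta$ on $M^*$.*

*(ii) $\varphi_{\zeta,w}(0)\le0$. If $f$ and $w$ are aligned, then $\varphi_{\zeta,w}\ge f$ and $\varphi_{\zeta,w}(0)=0$.*

*(iii) For each $v\in Z$ there are aligned $f,w$ with $w\ge v$ and $f(v)=\|f\|^2=q(v)^2$. In particular, $N$ separates the points of $Z$.*

**Proof -** Assertions (i) and (ii) follow from (3), because $D_w$ is convex and weak\* lower semicontinuous and $M^*$ is convex and weak\* closed.

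For (iii), take $w=v^{M^*}$, and let $f$ be $q(v)$ times a maximizer in (1). Then $f(w)\ge f(v)=\|f\|\|w\|$, so $f$ and $w$ are aligned. If all of $N$ vanishes at $v$, then $q(v)=q(-v)=0$, and $v=0$ by pointedness. □

Connectedness will be used only through the next lemma. We write $f_t=(1-t)f_0+tf_1$, and likewise $g_t$ and $h_t$.

**Lemma 2** *Assume (C) or (C₁). Let $(f_0,w_0)$ and $(f_1,w_1)$ be aligned pairs and let $0<s<1$. Then there are $\zeta>0$ and $w$ aligned with $f_s$ such that, for all $g_0,g_1\in M^*$, some $t\in[0,1]$ satisfies*
$$D_w(g_t)\le\zeta\big[(1-t)D_{w_0}(g_0)+tD_{w_1}(g_1)\big].\tag4$$
*Under (C₁) one can take $\zeta=1$. In particular, $N$ is convex.*

**Proof -** Let $\psi=\min\{\varphi_{1,w_0},\varphi_{1,w_1}\}$, and consider the problem of minimizing $-\psi(u)$ subject to $u\le0$. Its value is $0$ by Lemma 1. As $\psi$ is unbounded above, $S$ has no point with $\zeta=0$. So $S$ is homeomorphic to
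$$\Sigma=\{(\zeta,w)\mid\zeta>0,\ \varphi_{\zeta,w}\ge\psi\},$$
which contains $(1,w_0)$ and $(1,w_1)$.

Let $(\zeta,w)\in\Sigma$ and $g_0,g_1\in M^*$. By (3), the two finite convex functions
$$\varphi_{\zeta,w}-g_i+D_{w_i}(g_i),\qquad i=0,1,$$
have a nonnegative pointwise maximum. By the convex theorem of the alternative, some convex combination of them is nonnegative. In view of Lemma 1 (i), this is (4).

The choice $g_i=f_i$ shows that $w$ is aligned with some $f_t$. Let $\Sigma^-$ and $\Sigma^+$ be the subsets of $\Sigma$ where this holds for some $t\le s$ and for some $t\ge s$, respectively. They are closed in $\Sigma$, they cover it, and they contain $(1,w_0)$ and $(1,w_1)$, respectively. Therefore they meet, and under (C₁) they meet at a point with $\zeta=1$. At a common point, convexity gives $D_w(f_s)=0$. □

**Lemma 3** *Assume (C) or (C₁). For each $f\in N$ there are $w_f$ aligned with $f$ and a constant $c$ such that*
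$$D_{w_f}(f+d)\le c\|d\|^2\qquad\forall d\in M^*.\tag5$$
*Consequently, for $d\in M^*$, $d(w_f)$ is the derivative of $k$ at $f$ in the direction $d$. Every $w$ aligned with $f$ satisfies $w\le w_f$, and $D_{w_f}\le D_w$ on $M^*$.*

**Proof -** For $f=0$ take $w_f=0$. Otherwise apply Lemma 2 with $f_0=0$, $f_1=2f$, $s=\frac12$, and call the resulting vector $w_f$. With $g_0=4d$ and $g_1=2f$ we get
$$D_{w_f}(g_t)\le8\zeta\|d\|^2,\qquad g_t=4(1-t)d+2tf.$$
By (2), $\|g_t\|\to\|f\|$ as $d\to0$. So $t\in[\frac13,\frac23]$ for small $d$.

For such $t$ we have $f+d=\alpha g_t+\beta f$, with $\alpha=\frac1{4(1-t)}\le1$ and $\beta=1-2t\alpha\ge0$. By sublinearity,
$$\delta_{w_f}(f+d)\le\delta_{w_f}(g_t)\le8\zeta\|d\|^2.$$
For $d$ outside a neighbourhood of $0$, use $\delta_{w_f}(f+d)\le2\|f\|\|d\|$. Since $|\,\|f+d\|-\|f\|\,|\le\|d\|$, (5) follows from (2).

Finally, any $w$ aligned with $f$ is a subgradient of $k$ at $f$. Hence $d(w)\le d(w_f)$ for all $d\in M^*$, while $\|w\|=\|w_f\|$. □

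## 3 Duality with a fixed penalty parameter

**Theorem 1** *Let $M$ be pointed and proximinal. The following assertions are equivalent :*

*(i) (C₁) holds;*

*(ii) for every problem, every $\zeta>0$ and every $\alpha\in\mathbb R$, the set $\{z\mid\theta(\zeta,z)\ge\alpha\}$ is polygonally connected;*

*(iii) the vectors $v^{M^*}$ can be chosen so that $\Gamma=\{v^{M^*}\mid v\in Z\}$ is a convex cone and, for every problem and every $x$, $L(x,\lambda,\zeta,-w/\zeta)$ is concave in $(\zeta,w)\in(0,\infty)\times\Gamma$;*

*(iv) some linear subspace $E$ of $Z$ carries an inner product whose closed unit ball $B_E$ satisfies*
$$B_E-M=B_Z-M.$$

*In this case, replacing $w$ by $w^{M^*}$ never decreases $L(x,\lambda,\zeta,-w/\zeta)$. So the dual over $\zeta>0$ reduces to a concave program on $(0,\infty)\times\Gamma$.*

**Proof -** Denote the inner product of $E$ by $(\cdot,\cdot)$ and its norm by $|\cdot|$. Since $B_Z-M=\{q\le1\}$, assertion (iv) amounts to
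$$q(v)=\min\{|e|\mid e\in E,\ e\ge v\}\qquad\forall v\in Z.\tag6$$

**(iv) ⇒ (iii).** The minimizer $\pi v$ in (6) is unique, by strict convexity. The range of $\pi$ is the convex cone
$$\Gamma=\{w\in E\mid|w|=q(w)\}=\{w\in E\mid(w,m)\ge0\ \ \forall m\in E\cap M\}.$$

Let $w\in\Gamma$, and choose $w'\ge w$ with $\|w'\|=q(w)$. Then $\pi w'\ge w'\ge w$ and $|\pi w'|=q(w')\le\|w'\|=|w|$. Uniqueness gives $\pi w'=w$, and pointedness gives $w'=w$. Thus $\|w\|=|w|$ on $\Gamma$, and $\pi v$ is an admissible choice of $v^{M^*}$.

For $w\in\Gamma$, (3) and (6) now yield
$$\varphi_{\zeta,w}(u)=\min\big\{(w,e)+\tfrac12\zeta|e|^2\ \big|\ e\in E,\ e\ge u\big\},$$
which is concave in $(\zeta,w)$.

**(iii) ⇒ (ii).** Each $w'$ in the segment $[w,w^{M^*}]$ satisfies $w'\ge w$ and $\|w'\|\le\|w\|$. Hence $\varphi_{\zeta,w'}\ge\varphi_{\zeta,w}$, which also proves the last statement of the theorem. In the variable $w$, each point of an upper level set is thus joined to $\Gamma$ by a segment within that set. The part of the set lying in $\Gamma$ is convex.

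**(ii) ⇒ (i).** Take $\zeta=1$ and $\alpha=p_\lambda$.

**(i) ⇒ (iv).** We proceed in three steps.

*Step 1: a one-sided inequality.* Call a subcone of $N$ *narrow* if it is generated by two linearly independent elements and any two of its unit vectors are at distance less than $1$. Let $f,g$ be nonzero elements of a narrow cone, with $\|f\|=1$, and put $\kappa(a)=\|g+af\|^2$.

If $\kappa$ is differentiable at $a>0$ and $w$ is aligned with $g+af$, then $\kappa'(a)=2f(w)$. This number is positive by narrowness.

Let $0<a_0<a_1$ be points of differentiability of $\kappa$. Let $w_0$ be aligned with $f_0=g+a_0f$, and put $\tau=f(w_0)$. For large $R$, apply Lemma 2 with $\zeta=1$ and
$$f_1=f_0+Rf,\qquad s=(a_1-a_0)/R,\qquad g_0=\tau f,\qquad g_1=f_1.$$
We obtain $w$ aligned with $g+a_1f$, and $t\in[0,1]$, such that
$$D_w(tf_0+bf)\le D_{w_0}(\tau f)=\tfrac12(\kappa(a_0)-\tau^2),\qquad b=(1-t)\tau+tR.$$
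The norm of $w$ does not depend on $R$. By (2), $b$ stays bounded as $R\to\infty$, so $t=O(1/R)$. Moreover
$$D_w(bf)=\tfrac12b^2-bf(w)+\tfrac12\kappa(a_1)\ge\tfrac12\big(\kappa(a_1)-f(w)^2\big).$$
Letting $R\to\infty$ gives
$$\kappa(a_1)-\tfrac14\kappa'(a_1)^2\le\kappa(a_0)-\tfrac14\kappa'(a_0)^2.$$

Since $\kappa'>0$, it follows that $\kappa''\ge2$ wherever the monotone function $\kappa'$ has a derivative. The increment of a nondecreasing function is at least the integral of its derivative. Hence $\kappa(a)-a^2$ is convex on $\mathbb R_+$. By homogeneity, all $f,g$ in a narrow cone satisfy
$$\|g+2f\|^2-2\|g+f\|^2+\|g\|^2\ge2\|f\|^2.\tag7$$

*Step 2: equality.* Replacing the pair $(g,f)$ by $(2f,g)$ turns (7) into the reverse inequality. So (7) is an equality, and the convex function $\kappa(a)-a^2$ of Step 1 is affine.

Consequently, for any linearly independent $f,g\in N$, the function $t\mapsto\|(1-t)f+tg\|^2$ is locally a polynomial of degree at most two on $[0,1]$. It is then a single such polynomial. Therefore
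$$(a,b)\mapsto\|af+bg\|^2\ \text{ is a quadratic form on }\mathbb R^2_+\quad\text{for all }f,g\in N,\tag8$$
the linearly dependent case being trivial.

*Step 3: the space $E$.* By Lemma 3 and (8),
$$g(w_f)=\tfrac12\big(\|f+g\|^2-\|f\|^2-\|g\|^2\big)=f(w_g)\qquad\forall f,g\in N.$$
Since $N$ separates points, $f\mapsto w_f$ is additive and positively homogeneous. It extends to a linear map $A:N-N\to Z$ with $g(Af)=f(Ag)$.

Let $E$ be the range of $A$, and set $(Af,Ag)=f(Ag)$. This symmetric form is well defined. It is nonnegative, because for $f,g\in N$
$$|w_f-w_g|^2=2\|f\|^2+2\|g\|^2-\|f+g\|^2\ge0.$$
If $|e|=0$, then $f(e)=(w_f,e)=0$ for all $f\in N$, so $e=0$. Note that $|w_f|=\|f\|$.

Given $v\in Z$, take $f,w$ from Lemma 1 (iii). Then $v\le w\le w_f$ and $|w_f|=q(v)$. If $e\in E$ and $e\ge v$, then
$$q(v)^2=f(v)\le f(e)=(w_f,e)\le q(v)|e|.$$
This proves (6). □

For $M=\{0\}$, assertion (iv) says that $Z$ is a Hilbert space. In finite dimensions, failure of (iv) produces local maxima at which dual ascent can be trapped.

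**Corollary 1** *Let $\dim Z<\infty$ and suppose that (iv) fails. Then there are a problem with finite $X$ and $S_1\ne\emptyset$, and a bounded open set $U$, such that*
$$\max_{w\in\partial U}\theta(1,-w)<\max_{w\in\overline U}\theta(1,-w)<p_\lambda.$$

**Proof -** The proof of (i) ⇒ (iv) used only the conclusion of Lemma 2 with $\zeta=1$. So, for some data in that lemma, the sections $\Sigma_1^-$ and $\Sigma_1^+$ at $\zeta=1$ are disjoint. The first is compact and contains $w_0$. Choose a bounded open $U\supset\Sigma_1^-$ whose closure contains no point of $\Sigma_1^+$ and no point aligned with $f_1$.

No $w\in\partial U$ satisfies $\varphi_{1,w}\ge\psi$. By compactness, there are $\eta>0$ and a finite set $X_0\ni0$ such that
$$\min_{X_0}(\varphi_{1,w}-\psi)\le-\eta\qquad\forall w\in\partial U.$$

For $w\in\overline U$ we have $D_w(f_1)>0$, so $\varphi_{1,w}(u)<f_1(u)$ for some $u$. By convexity and Lemma 1 (ii), $u$ may be taken so small that $\varphi_{1,w_0}(u)-f_1(u)>-\eta$. A finite set $X_1$ of such vectors serves for all $w\in\overline U$.

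Let $X$ be the disjoint union of $X_0$ and $X_1$, with $G(u)=u$, and with cost $-\psi$ on $X_0$ and $-f_1$ on $X_1$. Then $p_\lambda=0=\theta(1,-w_1)$. The function $\theta(1,-w)$ is negative on $\overline U$, at most $-\eta$ on $\partial U$, and greater than $-\eta$ at $w_0$. □

**Example (The order matters) :** If $B_Z$ is an order interval $[-e,e]$, then (iv) holds with $E=\mathbb Re$. This covers spaces of continuous functions on a compact set, $L_\infty$, and symmetric matrices with the spectral norm.

The differential game in [7] has $Z=\mathbb R^s\times C[t_0,t_1]^\ell$ and $M=\{0\}\times C_+[t_0,t_1]^\ell$. For the norm
$$\Big(\|h\|_2^2+\sum_i\|y_i\|_\infty^2\Big)^{1/2},$$
assertion (iv) holds, $E$ being the set of $(h,y)$ with $y$ constant.

If $s,\ell\ge1$ and the factors are combined by a maximum instead, (C₁) fails. Indeed, the functionals $f,g:(h,y)\mapsto y_1(t_0)\pm h_1$ belong to $N$ and satisfy $\|af+bg\|=2\max\{a,b\}$ for $a,b\ge0$, contrary to (8).

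Condition (8) alone is not sufficient. It holds in $c_0$ with its usual norm and cone. There, however, Lemma 3 would give $w_f=(1,1,\dots)$ for a coordinate functional $f$, so even (C) fails.

## 4 Duality with a free penalty parameter

The dual in [7] maximizes over $\zeta$ as well, and this gives more room to connect solutions.

**Remark :** (C₁) implies (C). By Theorem 1, all $S_\zeta$ with $\zeta>0$ are connected. By Lemma 1 (i), one stays in $S$ when $\zeta>0$ increases with $\zeta z$ fixed. Finally, if $S$ has a point with $\zeta=0$, it contains $\{0\}\times Z$ and $\mathbb R_+\times\{0\}$.

The converse is false. Let $M=\{0\}$, and give $\mathbb R^2$ a non-Euclidean norm whose square is $C^2$ away from $0$ with positive definite Hessian. If $Jw$ is the functional aligned with $w$, then $J$ is a homeomorphism and, for some constants $c,c'>0$,
$$c\zeta\|u\|^2\le\varphi_{\zeta,w}(u)-Jw(u)\le c'\zeta\|u\|^2.$$
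Two solutions $(\zeta_i,w_i)$ with $\zeta_i>0$ are joined by raising $\zeta$ to $(c'/c)\max_i\zeta_i$ and then moving $Jw$ along a segment. So (C) holds, whereas (C₁) fails by Theorem 1. □

We shall see that, in reflexive spaces with a normal cone, this difference disappears under renorming. Recall that $M$ is *normal* if $(B_Z-M)\cap(B_Z+M)$ is bounded. We use the following classical facts (see [2], [12] for the first two).

- The Fréchet differentiability points of a continuous convex function on a Banach space form a $G_\delta$ set, which is dense if the space is reflexive (Asplund).
- At such a point, $\varepsilon$-subgradients converge in norm to the derivative as $\varepsilon\to0$ (Šmulian).
- A convex function on $\mathbb R^n$ has a second order Taylor expansion almost everywhere (Alexandrov).
- If $M$ is normal, there is $c$ such that every $g\in Z^*$ is a difference of two elements of $M^*$ of norm at most $c\|g\|$ (Krein).

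In a reflexive space, $N=M^*$. The next lemma compares the growth of $k$ at two ordered points. The one after it excludes flat directions tending weakly to zero.

**Lemma 4** *Let $Z$ be reflexive and let (C) hold. If $f_0\in M^*$ and $0\ne f\in f_0+M^*$, then for all large $n$*
$$D_{w_f}(f+d)\le n\big[D_{w_{f_0}}(f_0+nd)+d(w_f)^2\big]\qquad\forall d\in M^*,\ \|d\|\le1/n.$$

**Proof -** Choose $\alpha\in(0,1]$ with $\alpha\|f_0\|<\|f\|$. Put $h_0=\alpha f_0$ and $h_1=2f-h_0\in M^*$. Apply Lemma 2 to $(h_0,\alpha w_{f_0})$ and $(h_1,w_{h_1})$, with $s=\frac12$. By Lemma 3 we may take $w=w_f$. Below, $d\in M^*$ is small and the constants $c$ do not depend on $d$.

With $g_0=h_0+8d$ and $g_1=h_1$ we get
$$D_w(g_t)\le\zeta\varepsilon^2,\qquad\varepsilon^2:=\alpha^2D_{w_{f_0}}(f_0+8d/\alpha),$$
where
$$g_t=f+(2t-1)(f-h_0)+8(1-t)d.$$
By (2), $|g_t(w)-\|w\|^2|\le c\varepsilon$. Since $(f-h_0)(w)\ge\|f\|(\|f\|-\|h_0\|)>0$, we deduce
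$$|2t-1|\le c(\varepsilon+|d(w)|).$$
In particular, $\frac14\le t\le\frac34$.

Now $h_{1-t}=\beta f+|2t-1|h_i$ for some $i\in\{0,1\}$ and $\beta\in[\frac12,1]$. By (5) and the homogeneity of $\delta_w$, we have $\delta_w(h_{1-t})\le c(2t-1)^2$. Also $\|h_{1-t}-f\|\le c|2t-1|$. Hence $D_w(h_{1-t})\le c(2t-1)^2$.

The midpoint of $g_t$ and $h_{1-t}$ is $f+4(1-t)d$, and $4(1-t)\ge1$. Therefore
$$D_w(f+d)\le\tfrac12\big(D_w(g_t)+D_w(h_{1-t})\big)\le c\big(\varepsilon^2+d(w)^2\big).$$
Monotonicity along rays allows us to replace $8/\alpha$ by any larger $n$. □

**Lemma 5** *Let $Z$ be reflexive and let (C) hold. For $f_0\in M^*$ and $\rho>0$, there are $\gamma>0$ and $v_1,\dots,v_m\in Z$ such that*
$$k(f_0+\rho d)\ge k(f_0)+\gamma$$
*for every unit vector $d\in M^*$ with $\max_i|d(v_i)|\le1$.*

**Proof -** The case $f_0=0$ is clear. Suppose that the assertion fails for some $f_0\ne0$. Then there is a weakly null net of unit vectors $d_j\in M^*$ with $D_{w_{f_0}}(f_0+\rho d_j)\to0$.

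The function
$$\Phi(v)=\sup\{g(v)-k(g)\mid g\in f_0+M^*\}$$
is convex and continuous on $Z$, and $\Phi(w_{f_0})>0$. Choose a point $v$ of Fréchet differentiability with $\Phi(v)>0$. Every maximizing net for $\Phi(v)$ converges in norm to $f=\Phi'(v)$. So $f\in f_0+M^*$ is a maximizer, and $f\ne0$.

By Lemma 4, $D_{w_f}(f+rd_j)\to0$ for some $r>0$. As $(d_j)$ is weakly null, $k(f+rd_j)\to k(f)$. Thus $(f+rd_j)$ is a maximizing net which stays at distance $r$ from $f$, a contradiction. □

**Theorem 2** *Let $M$ be normal, and suppose that $Z$ is reflexive or that $M=\{0\}$. The following assertions are equivalent :*

*(a) (C) holds for some equivalent norm;*

*(b) (C₁) holds for some equivalent norm;*

*(c) $Z=T(H)-M$ for some Hilbert space $H$ and some bounded linear operator $T:H\to Z$.*

*Moreover, (b) and (c) are equivalent for a normal cone in any Banach space, if in (b) we consider the norms for which $M$ is proximinal.*

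**Proof -** **(b) ⇒ (c).** By Theorem 1, $B_E\subset(B_Z-M)\cap(B_Z+M)$, which is bounded. So the inclusion of $E$ in $Z$ extends to a bounded operator on the completion of $E$, and $Z=E-M$.

**(c) ⇒ (b).** Since $T(B_H)$ is weakly compact, $W=T(B_H)-M$ is closed. It is also convex and absorbing, hence a neighbourhood of $0$ by Baire's theorem. For $R>\|T\|$, the set
$$B'=W\cap(-W)\cap RB_Z$$
is the unit ball of an equivalent norm, and $T(B_H)\subset B'\subset W$. Thus $B'-M=W$. This set is closed, so $M$ is proximinal for the new norm. Theorem 1 (iv) holds with $E=T(H)$ under the quotient norm.

**(b) ⇒ (a)** is the Remark above.

**(a) ⇒ (c).** We work with a norm satisfying (C).

*Step 1: reduction to reflexive spaces.* Let $M=\{0\}$. By Lemma 2, $N$ is a linear subspace of $Z^*$, and it is dense by the Bishop–Phelps theorem. Lemma 3 and Šmulian's criterion show that $N$ is exactly the set of Fréchet differentiability points of $k$. So $N$ is a dense $G_\delta$ subspace, and therefore $N=Z^*$. By James's theorem, $Z$ is reflexive.

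*Step 2: uniform constants.* For $n\ge1$, let $A_n$ be the set of $(f_0,f_1)\in M^*\times M^*$ for which there are $w_0$ aligned with $f_0$ and $w$ aligned with $f=f_0+f_1$ such that
$$D_{w_0}(f_0+d)\le n\|d\|^2\qquad\forall d\in M^*,\tag9$$
$$D_w(f+d)\le n\big[D_{w_0}(f_0+nd)+d(w)^2\big]\qquad\forall d\in M^*,\ \|d\|\le1/n.\tag{10}$$

Each $A_n$ is closed. Indeed, along a norm convergent sequence of pairs, pass to weak limits of $w_0$ and $w$. Alignment is preserved, and the inequalities pass to the limit because $D_w(f+d)=k(f+d)-k(f)-d(w)$.

By Lemmas 3 and 4, the sets $A_n$ cover $M^*\times M^*$ except possibly for the closed, relatively nowhere dense set $\{f_0+f_1=0\}$. Baire's theorem gives $n$, $\rho>0$ and $(\bar f_0,\bar f_1)$ such that
$$(\bar f_0+a,\ \bar f_1+b)\in A_n\qquad\text{for all }a,b\in M^*\text{ of norm at most }\rho.$$

Put $\bar f=\bar f_0+\bar f_1$. Lemma 5 provides $0<\gamma\le1/(32n\rho)$ and $v_1,\dots,v_m$ such that
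$$k(\bar f+\rho d)-k(\bar f)\ge3\gamma\rho$$
on the set $\Delta$ of unit vectors $d\in M^*$ with $\max_i|d(v_i)|\le1$. Adding one vector to the list, we may assume that $|d(w_{\bar f})|\le\gamma/4$ on $\Delta$. By (5), there is then $h_*>0$ such that
$$k(\bar f+h_*d)-k(\bar f)\le\gamma h_*/2\qquad\forall d\in\Delta.$$
Since $k$ is uniformly continuous on bounded sets, there is $\sigma\in(0,\rho]$ such that, for $\|a\|\le\sigma$ and $d\in\Delta$,
$$k(\bar f+a+h_*d)-k(\bar f+a)\le\gamma h_*,\qquad k(\bar f+a+\rho d)-k(\bar f+a)\ge2\gamma\rho.\tag{11}$$

*Step 3: quadratic forms in finite dimensions.* Here we use a second derivative to produce an inner product, as is done on whole spaces in [1]. Let $V$ be the span of a finite subset of $M^*$. The cone $M^*\cap V$ has interior points in $V$. By Alexandrov's theorem, we can choose $a\in M^*\cap V$ with $\|a\|\le\sigma$ such that $k$ has a second order expansion along $V$ at $f_0=\bar f_0+a$.

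Thus there is a nonnegative quadratic form $Q_V$ on $V$ such that, for every $w_0$ aligned with $f_0$,
$$D_{w_0}(f_0+d)=\tfrac12Q_V(d)+o(\|d\|^2),\qquad d\in V.$$
By (9), $Q_V(d)\le2n\|d\|^2$ on $M^*\cap V$.

For a lower bound, fix $d\in\Delta\cap V$, and let $y$ be the right derivative of the convex function $\chi(r)=k(\bar f+a+rd)$. By (11), $y(0)\le\gamma$ and $y(\rho)\ge2\gamma$.

For $r\in[0,\rho]$, apply (9) and (10) to the pair $(f_0,\bar f_1+rd)$, so that $f=\bar f+a+rd$. They give
$$0\le\chi(r+h)-\chi(r)-h\,d(w)=D_w(f+hd)\le ch^2\qquad(0<h\le1/n),$$
with $c$ independent of $r$. Hence $d(w)=y(r)$. By convexity,
$$h\big(y(r+h)-y(r)\big)\le\chi(r+2h)-\chi(r)-2hy(r)=D_w(f+2hd).$$
So $y$ is Lipschitz on $[0,\rho]$, and (10) yields
$$y'(r)\le2n^3Q_V(d)+4n\,y(r)^2\qquad\text{almost everywhere}.$$
Integrating over an interval on which $y$ increases from $\gamma$ to $2\gamma$, we obtain
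$$\gamma\le\rho\big(2n^3Q_V(d)+16n\gamma^2\big).$$
By the choice of $\gamma$, this gives $Q_V(d)\ge\gamma/(4n^3\rho)$.

Consequently, the form $\widetilde Q_V(d)=Q_V(d)+\sum_id(v_i)^2$ satisfies
$$c_1\|d\|^2\le\widetilde Q_V(d)\le c_2\|d\|^2\qquad\forall d\in M^*\cap V,$$
with positive constants $c_1,c_2$ independent of $V$.

*Step 4: the operator $T$.* Take the pointwise limit $Q$ of the forms $\widetilde Q_V$ along an ultrafilter containing the tails of the directed family of subspaces $V$. By Krein's theorem and the upper bound, $Q$ is a bounded nonnegative quadratic form on all of $Z^*$. Moreover, $Q\ge c_1\|\cdot\|^2$ on $M^*$.

Let $H$ be the Hilbert completion of $(Z^*,Q)$ modulo its kernel. Let $T:H\to Z^{**}=Z$ be the adjoint of the canonical map. The support function of the closed convex set $T(B_H)-M$ equals $Q^{1/2}$ on $M^*$ and $+\infty$ elsewhere. Hence this set contains $\sqrt{c_1}B_Z$, and (c) follows. □

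**Corollary 2** *(i) For $M=\{0\}$, a Banach space has an equivalent norm satisfying (C) if and only if it is isomorphic to a Hilbert space.*

*(ii) Let $Z=\ell_p$ or $L_p[0,1]$, with $1<p<\infty$ and $p\ne2$, and let $M$ be the positive cone. For every equivalent norm on $Z$, some problem has a disconnected set of dual solutions.*

**Proof -** (i) Here (c) says that $Z$ is isomorphic to a quotient of a Hilbert space.

(ii) Suppose that (c) holds. Since $T(B_H)-M$ is a neighbourhood of $0$, $\|T^*g\|$ is comparable to $\|g\|$ on $M^*$. Take disjointly supported positive unit vectors $g_1,g_2,\dots$ in the dual space, and let $p'$ be the conjugate exponent.

The average of $\|T^*\sum_{i\in I}g_i\|^2$ over the $m$-element subsets $I$ of $\{1,\dots,n\}$ has the form $a_nm+b_nm(m-1)$, with $a_n$ and $b_n$ bounded. It is comparable to $m^{2/p'}$, uniformly for $m\le n$. Passing to a subsequence in $n$, we obtain a polynomial in $m$ which is comparable to $m^{2/p'}$. This forces $2/p'\in\{1,2\}$, which is excluded. □

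We do not know whether (a) implies (c) for a nonzero normal cone in a nonreflexive space.
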